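# Functional Directed Graphs with Feedback: Factorization and Identification under Lipschitz Dynamics and Arbitrary Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random functions on a finite time interval that interact through differential equations with Lipschitz, non-anticipative drifts. Each function has its own noise, which enters as a continuous additive forcing and, in an arbitrary way, through the drift. The noises are independent, their laws are unrestricted, and the graph may have cycles. We prove that the noises remain independent given the trajectories. The joint law therefore factorizes over the vertices and obeys d-separation. It also determines the outcome of every intervention whose resulting law is absolutely continuous with respect to it. If the forcing has full support given the noise in the drift, the joint law determines all interventional laws and a unique minimal graph, without faithfulness. This includes systems with analytic paths, for which Granger causality is vacuous. Under the same support condition, the Tian–Pearl criterion for hidden confounding remains sufficient on cyclic graphs. Under that condition, a minimum distance estimator of the graph and the interventional laws is also strongly consistent, given a fixed number of unconfounded functions and known Lipschitz and growth bounds.

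**Keywords:** Causal identifiability, d-separation, feedback, functional data, graphical model, random differential equation.

## 1. Introduction

In this article, we develop the basic theory of directed graphical models for time-course data with feedback and unknown noise. Our starting point is the functional directed acyclic graph (DAG) of Lee, Li and Li (2024). Assuming Gaussianity and faithfulness, they estimate a Markov equivalence class of DAGs, relate it to a linear structural equation model, and define do-interventions on functions. Their motivating applications are protein signaling and brain connectivity. Such systems are typically nonlinear and contain feedback loops, and their kinetic rates vary between subjects. We ask whether a graphical model still describes them, and whether observed trajectories determine the directions and the effects of interventions.

Let $G$ be a directed graph on $V=\{1,\dots,p\}$, possibly with cycles. Write $\mathrm{pa}(i)$ for the parents of $i$, and $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$. Each vertex counts as its own ancestor. A set $S$ blocks a path if the path has a non-collider in $S$, or a collider that is not an ancestor of $S$. For disjoint $A,B,S$, we say that $S$ d-separates $A$ and $B$ if it blocks every path between them.

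For random variables on a DAG, the joint density has one factor per vertex, and changing a mechanism changes only its own factor. Both d-separation and the standard identification formulas follow from this. With simultaneous feedback, a Jacobian couples the factors, and d-separation can fail (Spirtes, 1995).

For random functions, we consider the equations

$$X_i(t)=\varepsilon_i(t)+\int_0^t f_i(s,X,\theta_i)\,ds,\qquad t\in[0,1],\quad i\in V. \tag{1}$$

The drift $f_i$ is Lipschitz in the past of $X$. The noises $\omega_i=(\varepsilon_i,\theta_i)$ are independent across vertices. Here $\varepsilon_i$ is any continuous random function, and $\theta_i$ may contain random rates, input processes, or the drift itself.

Our main result, Theorem 1, is that $\omega_1,\dots,\omega_p$ are conditionally independent given $X$. This restores the factorization, and gives d-separation on cyclic graphs (Theorem 2). It identifies every intervention that overlaps with the observational law (Theorem 3). Under a full support condition on the forcing, it identifies all interventions and the graph (Theorem 4), and extends the standard sufficient criterion for hidden confounding (Theorem 5). Under that condition, for fixed $p$ and known bounds on the drifts, it also yields a consistent estimator (Theorem 6).

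The difficulty is that the usual tools for exploiting time are unavailable. The laws in (1) have no common dominating measure and need not have innovations. If the paths are analytic, an arbitrarily short initial segment of a curve determines all of it. Discretizing time does not settle the matter, because conditional independence is not preserved by weak limits. Indeed, Example 2 shows that time order alone does not imply our conclusion. Our main device is an artificial Brownian noise of exponentially growing intensity. Adding it to the recorded curves has almost the same effect, in total variation, as injecting it into the feedback loop. The error bound does not depend on the amplitude of the noise, which can therefore be sent to zero.

Earlier work on functional data orients edges using nonlinearity with Gaussian errors (Lee and Li, 2022), non-Gaussianity in linear models (Zhou et al., 2023; Yang et al., 2024; and, with cycles, Roy et al., 2023), or an ordering of conditional covariances (Li and Tan, 2026). These methods do not need the mechanisms to respect time. We need that, and in exchange require none of those distributional asymmetries.

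Among dynamic models, Granger (1969) and Didelez (2008) define dependence by prediction from the past. Sokol and Hansen (2014) identify interventions from the generator of a Lévy-driven equation. Manten et al. (2025) recover acyclic graphs of Brownian equations under faithfulness. For cyclic systems, Bongers et al. (2018) and Kempf et al. (2026) build on the weaker σ-separation of Forré and Mooij (2017). Boeken and Mooij (2026) develop σ- and d-separation properties and a do-calculus for stochastic differential equations, with semimartingale equations and additive Brownian noise as their main classes. Lacker et al. (2021) derive a Markov field property for nondegenerate diffusions from Girsanov's formula, and the first step in our proof of Theorem 1 follows their argument. We know of no published factorization or identification theorem that allows feedback together with non-additive noise of arbitrary law.

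Two other ideas are borrowed. In discrete time, Theorem 1 is the rectangle property of communication protocols, and the Hellinger identity behind Theorem 3 is the cut-and-paste lemma of Bar-Yossef et al. (2004). The use of exponential weights to make a Volterra map small goes back to Bielecki (1956).

Section 2 defines the model. Sections 3, 4 and 5 treat factorization, identification and estimation. Section 6 gives examples and limitations. All proofs are in the Appendix.

## 2. Directed graphs and interventions for functions

For $A\subseteq V$, let $C^A$ be the space of continuous functions from $[0,1]$ to $\mathbb R^A$. Write $\|x\|_t=\sup_{s\le t}|x(s)|$, where $|\cdot|$ is the Euclidean norm, and $\|x\|=\|x\|_1$.

**Definition 1** *A mechanism for $A$ consists of a noise $\omega=(\varepsilon,\theta)$, which is a random element of $C^A\times\Theta$ for a standard Borel space $\Theta$, and a Borel drift $f:[0,1]\times C^V\times\Theta\to\mathbb R^A$. We call $\varepsilon$ the forcing.*

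The two parts of the noise may be dependent. If the noise is constant, we call the mechanism deterministic and write it as a pair $(e,f)$. Every mechanism in this article satisfies the next assumption.

**Assumption 1** *There is a Borel function $L\ge0$, with $\int_0^1L(t,\theta)^2dt<\infty$ for each $\theta$, such that for all $t,x,y,\theta$,*

$$|f(t,0,\theta)|\le L(t,\theta),\qquad |f(t,x,\theta)-f(t,y,\theta)|\le L(t,\theta)\|x-y\|_t .$$

The second inequality makes the drift depend only on the past. No moments of $L$ or $\varepsilon$ are required. Delayed drifts and random coefficients are allowed. So is multiplicative colored noise $b(x(t))\theta(t)$, with $b$ Lipschitz and $\theta\in L^2[0,1]$.

A *system* is a partition of $V$ into blocks $A_1,\dots,A_q$, with one mechanism per block and independent noises $\omega_1,\dots,\omega_q$. Its equations (1) have a unique solution $X$ by Lemma 1. Several blocks can be merged into one by stacking their noises and drifts and adding their functions $L$. A *model* is a system whose blocks are single vertices. It *respects* $G$ if each $f_i$ depends on $x$ only through $x_{\mathrm{fa}(i)}$.

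For mechanisms $M$ for $A$ and $\Gamma$ for $S=V\setminus A$, let $P(M,\Gamma)$ be the law of the solution when their noises are independent.

**Definition 2** *An intervention on $S$ replaces the mechanism for $S$ by another mechanism $\Pi$, with noise independent of the remaining noises. The intervention $\mathrm{do}(X_S=x_S)$ is $\Pi=(x_S,0)$. For $U\subseteq V$, let $K_U(x_{V\setminus U})$ be the law of $X_U$ under $\mathrm{do}(X_{V\setminus U}=x_{V\setminus U})$. The causal graph $G^0$ of a model has an edge $j\to i$, $j\ne i$, if and only if $K_{\{i\}}$ depends on $x_j$.*

Interventions thus include clamping curves, as in Lee, Li and Li (2024, Section 7.2), as well as random inputs and feedback control.

## 3. Factorization and Markov property

We begin with the comparison on which the theory rests. Let $W$ be a standard $p$-dimensional Brownian motion independent of $\omega=(\omega_1,\dots,\omega_q)$. For $\sigma,\beta>0$, put

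$$s(t)=\sigma\exp(\beta t),\qquad N(t)=\int_0^t s(u)\,dW(u). \tag{2}$$

Let $\tilde X$ solve (1) with forcing $\varepsilon+N$. Thus $\tilde X$ has the extra noise inside the feedback loop, while $X+N$ has it outside. Write $d_{\rm TV}(P,Q)=\sup_H|P(H)-Q(H)|$.

**Proposition 1** *For any system, let $L$ be the bound in Assumption 1 for the merged drift, and let $\Lambda=\int_0^1L\,dt$. For every $\sigma>0$, the laws of $(\omega,\tilde X)$ and $(\omega,X+N)$ are within total variation distance*

$$\delta(\beta)=E\min\left\{1,\ \exp(\Lambda)\Big(\frac{p}{2\beta}\int_0^1L^2\,dt\Big)^{1/2}\right\}.$$

*This bound does not depend on $\sigma$, and $\delta(\beta)\to0$ as $\beta\to\infty$.*

The reason is that the loop can only feed back earlier noise, which is small compared with the noise currently being injected.

**Theorem 1** *Suppose Assumption 1 holds.*

*(i) In any system, $\omega_1,\dots,\omega_q$ are conditionally independent given $X$.*

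*(ii) Fix a finite list of candidate mechanisms for each block. There are a probability measure $\mu$ on $C^V$ and bounded Borel functions $k_{b,a}\ge0$ with the following property. For every choice $(a_1,\dots,a_q)$ of one candidate per block, the law of the solution is*

$$P_{a_1,\dots,a_q}(dx)=\prod_{b=1}^q k_{b,a_b}(x)\,\mu(dx). \tag{3}$$

The measure $\mu$ and the functions $k_{b,a}$ depend on the lists, but not on the choice made from them. So replacing a mechanism changes one factor only. The laws in (3) may be mutually singular.

**Theorem 2** *Suppose a model satisfies Assumption 1 and respects a directed graph $G$, which may have cycles.*

*(i) If $S$ d-separates $A$ and $B$, then $X_A\perp\!\!\!\perp X_B\mid X_S$.*

*(ii) For each $i$, $\omega_i\perp\!\!\!\perp X\mid X_{\mathrm{fa}(i)}$. Hence, if the blocks in (3) are single vertices and all candidates respect $G$, then $k_{i,a}$ can be taken to depend only on $x_{\mathrm{fa}(i)}$.*

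For the loop $1\to2\to3\to4\to1$, Theorem 2 gives $X_1\perp\!\!\!\perp X_3\mid (X_2,X_4)$. For this graph, σ-separation gives no independence at all.

## 4. Identification

In this section we compare a true system with a competitor, marked by primes. The competitor may have different drifts and noise laws and, in Sections 4.1 and 4.2, a different graph.

### 4.1 Interventions with overlap

Let $h(P,P')$ be the Hellinger distance, normalized as the $L^2$ distance between the square roots of the densities.

**Theorem 3** *Suppose Assumption 1 holds. Let $M,M'$ be mechanisms for $A$, and let $\Gamma,\Gamma',\Pi$ be mechanisms for $V\setminus A$. Put*

$$P=P(M,\Gamma),\quad P'=P(M',\Gamma'),\quad Q=P(M,\Pi),\quad Q'=P(M',\Pi).$$

*(i) We have $h\{P,P(M',\Gamma)\}\le2h(P,P')$.*

*(ii) Suppose $Q$ has a density $w$ with respect to $P$. Then $P=P'$ implies $Q=Q'$. If $w\in L^2(P)$, then*

$$d_{\rm TV}(Q,Q')\le4\,\|w\|_{L^2(P)}\,h(P,P').$$

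By part (i), two models with the same law have interchangeable parts: any set of mechanisms can be moved from one to the other without changing the law. In part (ii), absolute continuity plays the role of positivity in the discrete-time g-formula of Robins (1986). The constants do not depend on $p$, the drifts or the noise.

### 4.2 All interventions and the graph

Clamping a curve usually produces a law singular to $P$. To cover it, we need the forcing to explore the path space.

**Assumption 2** *Almost surely, the conditional law of the forcing $\varepsilon$ given $\theta$ gives positive probability to every nonempty open set.*

The assumption concerns a mechanism, and we say that a model satisfies it if its merged mechanism does. It then holds for $(\varepsilon_S,\theta_S)$ for every $S$, by the tower property applied to a countable base of open sets. It is a condition on support only, so the forcing may be analytic, or take countably many values. Some such condition is needed, since observations of a curve that never varies cannot reveal its effect.

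**Theorem 4** *Suppose Assumption 1 holds.*

*(i) In the setting of Theorem 3, suppose $P=P'$ and $\Gamma$ satisfies Assumption 2. Then $Q=Q'$ for every $\Pi$.*

*(ii) Suppose a model satisfies Assumption 2, with law $P$ and causal graph $G^0$. Then every model with law $P$ agrees with it under every intervention. Moreover, a graph $G$ is respected by some model with law $P$ if and only if $G\supseteq G^0$.*

So $G^0$ is the unique minimal graph compatible with $P$, including its directions and loops. Assumption 2 is not required of the competitor, which will matter in Section 5.

### 4.3 Hidden confounding

Now let $G$ also have bidirected edges. A *confounded model* on $G$ has one mechanism per vertex and respects the directed edges. Its noises need only satisfy $\omega_A\perp\!\!\!\perp\omega_B$ whenever $A$ and $B$ are disjoint and no bidirected edge joins them.

Let $G[U]$ be the subgraph induced on $U$. Its *districts* are the connected components of its bidirected edges. A subset of $U$ is *ancestral* in $G[U]$ if it contains all its parents in $G[U]$. Call $D$ *reachable* if there is a chain $V=U_0\supseteq\dots\supseteq U_r=D$ in which each $U_{k+1}$ is either ancestral in $G[U_k]$ or a district of $G[U_k]$.

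**Theorem 5** *Suppose two confounded models on $G$ satisfy Assumption 1 and have the same law, and the first satisfies Assumption 2. Let $B$ and $S$ be disjoint, and let $U$ be the set of ancestors of $B$ in $G[V\setminus S]$. If every district of $G[U]$ is reachable, then the two models give $X_B$ the same law under every $\mathrm{do}(X_S=x_S)$.*

This is the criterion of Tian and Pearl (2002), with no modification for cycles. The extension to general cyclic models by Forré and Mooij (2019) treats each feedback loop as an indivisible unit. Theorem 5 also identifies effects inside a loop.

## 5. Estimation and asymptotic theory

We return to models with independent noises. Fix $L_0<\infty$. Let $\mathcal M(G)$ be the class of models that respect $G$ and in which every vertex satisfies Assumption 1 with $L\equiv L_0$. The noise laws in this class are unrestricted.

Since $C^V$ is separable, there are continuous functions $\phi_k:C^V\to[-1,1]$ such that

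$$\rho(P,Q)=\sum_{k\ge1}2^{-k}\left|\int\phi_k\,d(P-Q)\right|$$

metrizes weak convergence. Let $P_n$ be the empirical law of $n$ independent copies of $X$. Call $G$ *feasible* if some model in $\mathcal M(G)$ has a law within $\rho$-distance $n^{-1/4}$ of $P_n$. Let $\hat G_n$ be a feasible graph with the fewest edges, and let $\hat M_n$ be a model that witnesses its feasibility. If no graph is feasible, choose both arbitrarily. This is a minimum distance estimator in the sense of Wolfowitz (1957).

**Theorem 6** *Let $p$ be fixed. Suppose the true model belongs to $\mathcal M(G)$ for some $G$ and satisfies Assumption 2. Then, with probability one:*

*(i) $\hat G_n=G^0$ for all large $n$;*

*(ii) for every $S$ and $x_S\in C^S$, the law of $X$ under $\mathrm{do}(X_S=x_S)$ in $\hat M_n$ converges weakly to the true one.*

No faithfulness, minimum signal strength or eigenvalue condition is used.

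## 6. Discussions

### 6.1 Relation to the functional linear structural equation model

Lee, Li and Li (2024, Section 7.1) relate their DAG to equations of the form $X_i=\sum_{j\ne i}B_{ij}X_j+\varepsilon_i$. Suppose the operators are historical (Malfait and Ramsay, 2003), so that $B_{ij}x(t)=\int_0^tb_{ij}(t,s)x(s)\,ds$, with continuously differentiable kernels. Then (1) holds with

$$f_i(t,x)=\sum_{j\ne i}\Big\{b_{ij}(t,t)x_j(t)+\int_0^t\partial_tb_{ij}(t,s)x_j(s)\,ds\Big\}.$$

Here $K_{\{i\}}$ is a translate of the law of $\varepsilon_i$, so $j\to i$ is in $G^0$ exactly when $B_{ij}\neq0$. If the errors have full support in $C[0,1]$, Theorem 4 identifies this graph, even when they are Gaussian.

### 6.2 Comparison with Granger causality

**Example 1** Let $\varepsilon_1,\varepsilon_2$ be centered Gaussian processes with covariance $\exp\{-(s-t)^2\}$, and let $\theta_1,\theta_2$ be positive random variables, all independent. Consider

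$$X_1(t)=\varepsilon_1(t)+\theta_1\int_0^t\tanh X_2(s)\,ds,\qquad X_2(t)=\varepsilon_2(t)-\theta_2\int_0^t\tanh X_1(s)\,ds .$$

The forcings are real analytic, and hence so are the solutions. At every $t>0$, each curve is perfectly predicted by its own past, so the other adds no predictive information. But the forcings have full support. Theorem 4 therefore identifies both edges and the response to every intervention.

### 6.3 Scope of the results

A deterministic time change extends Theorem 1 to bounds $L(t,\theta)=c(\theta)\ell(t)$ with $\ell$ merely integrable. Indeed, in the time scale proportional to $\int_0^t(1+\ell)$, the drift has a bound that is constant in time. This covers $\ell(t)=t^{-\gamma}$ for every $\gamma<1$. The next example shows that the conclusion can fail at $\gamma=1$.

**Example 2** Let $\eta_1,\eta_2$ be standard normal and $a_1,a_2$ uniform on $\{0,1/2\}$, all independent. Consider

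$$\dot X_1=\eta_1+a_1X_2/t,\qquad \dot X_2=\eta_2+a_2X_1/t,\qquad X(0)=0.$$

The integrated equations form a contraction in the norm $\sup_t|x(t)|/t$, so they have a unique Lipschitz solution. It is $X_i(t)=\xi_it$, where $\xi_1=\eta_1+a_1\xi_2$ and $\xi_2=\eta_2+a_2\xi_1$. Given $(a_1,a_2)$, the density of $\xi$ is

$$(1-a_1a_2)\,\varphi(\xi_1-a_1\xi_2)\,\varphi(\xi_2-a_2\xi_1),$$

with $\varphi$ the standard normal density. The conditional odds ratio of $a_1$ and $a_2$ given $X$ is thus $3/4$, and they are conditionally dependent.

Our results do not cover instantaneous effects of $X_j(t)$ on the value $X_i(t)$, or Itô noise with a state-dependent coefficient. The curves must be observed from the starting time of the equations. Theorem 5 gives a sufficient condition only. Theorem 6 gives neither a rate nor an efficient algorithm.

## Appendix A. Proofs

Section A.1 contains three lemmas. Section A.2 proves the factorization, Section A.3 the main identification results, and Section A.4 the remaining theorems.

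### A.1 Supporting results

**Lemma 1** *Let $(e,f)$ be a deterministic mechanism for $V$, and let $\Lambda=\int_0^1L\,dt$. The equation $x=e+\int_0^\cdot f(u,x)\,du$ has a unique solution $x^e\in C^V$, and*

$$\|x^e-x^{e'}\|_t\le\exp(\Lambda)\,\|e-e'\|_t . \tag{4}$$

*For a random mechanism, the solution is a Borel function of the noise.*

**Proof of Lemma 1:** The $n$th power of the Picard map has Lipschitz constant at most $\Lambda^n/n!$. This gives existence and uniqueness, and measurability follows by taking the limit of the iterates. Gronwall's inequality gives (4). □

In particular, a path that solves the equation up to an additive residual $r$ is within $\exp(\Lambda)\|r\|$ of $x^e$. The next lemma is Girsanov's theorem in the form we need.

**Lemma 2** *Consider a mechanism for $V$ and $N$ as in (2), defined under a probability $\mathbb P$. Let $Y=\varepsilon+N$, let $\tilde X$ be the solution with forcing $\varepsilon+N$, and put*

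$$\mathcal E=\exp\left\{\int_0^1\frac{f(t,Y,\theta)}{s(t)}\cdot dW(t)-\frac12\int_0^1\frac{|f(t,Y,\theta)|^2}{s(t)^2}\,dt\right\}.$$

*Then $E(\mathcal E\mid\omega)=1$, and the law of $(\omega,\tilde X)$ under $\mathbb P$ is the law of $(\omega,Y)$ under $\mathcal E\,d\mathbb P$. For fixed $\omega$, the Kullback–Leibler divergence of the law of $\tilde X$ from that of $Y$ is at most*

$$\frac12E\int_0^1s(t)^{-2}|f(t,\tilde X,\theta)|^2\,dt .$$

**Proof of Lemma 2:** Fix $\omega$. We have $|f(t,Y,\theta)|\le L(t,\theta)(1+\|\varepsilon\|+\|N\|)$, and $\|N\|$ has Gaussian tails. Partition $[0,1]$ into finitely many intervals on which $\int L^2$ is small enough that Novikov's condition holds on each. Then $E\mathcal E=1$ (Karatzas and Shreve, 1991, Corollary 3.5.14).

By Girsanov's theorem, $W'=W-\int_0^\cdot s^{-1}f(t,Y,\theta)\,dt$ is a Brownian motion under $\mathcal E\,d\mathbb P$. The path $Y$ solves (1) with forcing $\varepsilon+\int_0^\cdot s\,dW'$. By uniqueness, it has the law of $\tilde X$. Finally,

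$$\log\mathcal E=\int_0^1 s^{-1}f\cdot dW'+\frac12\int_0^1 s^{-2}|f|^2\,dt .$$

If the stated bound is finite, the first term has mean zero under $\mathcal E\,d\mathbb P$. The bound then equals the divergence of $\mathcal E\,d\mathbb P$ from $\mathbb P$, and passing to the laws of $Y$ cannot increase it. □

The third lemma shows that responses to all additive inputs determine responses to all feedback policies.

**Lemma 3** *Let $M,M'$ be mechanisms for $A$, and let $g$ be a deterministic drift for $S=V\setminus A$. Suppose $P\{M,(e,g)\}=P\{M',(e,g)\}$ for every $e\in C^S$. Then $P(M,\Pi)=P(M',\Pi)$ for every mechanism $\Pi$ for $S$.*

**Proof of Lemma 3:** By conditioning on the noise of $\Pi$, we may assume that $\Pi=(e^*,g^*)$ is deterministic. Let $X^e$ be the solution for $M$ and $(e,g)$, using the same noise of $M$ for all $e$. Put

$$D(x)(t)=\int_0^t(g^*-g)(u,x)\,du .$$

For an integer $m\ge1$, let $t_k=k/m$. Let $D_m(x)$ be the piecewise linear path with value $0$ at $t_0$ and value $\lfloor mD(x)(t_{k-1})\rfloor/m$ at $t_k$, $k\ge1$, where rounding is coordinatewise. The map $D_m$ has a countable range $\mathcal D_m$.

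Fix the noise of $M$, and consider the map $\Psi(v)=D_m(X^{e^*+v})$ on $\mathcal D_m$. If $v=v'$ on $[0,t_{k-1}]$, then (4) shows that $\Psi(v)=\Psi(v')$ on $[0,t_k]$. All members of $\mathcal D_m$ agree at $0$. So $\Psi^m$ is constant, and $\Psi$ has exactly one fixed point $v_m$.

Let $Y_m=X^{e^*+v_m}$. For every Borel set $H$,

$$\mathbb P(Y_m\in H)=\sum_{v\in\mathcal D_m}\mathbb P\{X^{e^*+v}\in H,\ D_m(X^{e^*+v})=v\}.$$

Each term depends only on $P\{M,(e^*+v,g)\}$. Hence $Y_m$ has the same law as its counterpart $Y'_m$ built from $M'$.

It remains to let $m\to\infty$. Again fix the noise, and let $\ell$ be the sum of the bounds in Assumption 1 for $M$, $g$ and $g^*$. Since $\|D_m(x)\|_t\le\|D(x)\|_t+\sqrt p$, there is a constant $c$, free of $m$, with

$$\|Y_m\|_t\le c+2\int_0^t\ell(u)(1+\|Y_m\|_u)\,du .$$

By Gronwall's inequality, $\sup_m\|Y_m\|<\infty$. The paths $D(Y_m)$ are therefore equicontinuous, so $r_m=D_m(Y_m)-D(Y_m)$ tends to $0$ uniformly.

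Now $Y_m$ solves the equations for $(M,\Pi)$ up to the residual $r_m$ in the coordinates $S$. By Lemma 1, it converges to their solution. Likewise, $Y_m'$ converges to the solution for $(M',\Pi)$. The two limits have the same law. □

### A.2 Proof of Theorem 1

**Proof of Proposition 1:** Fix $\omega$, so that $X$ is a fixed path, and put $b(t,x)=f(t,x,\theta)-f(t,X,\theta)$. This drift satisfies Assumption 1 with bound $L(1+\|X\|)$. Subtracting the equations for $\tilde X$ and $X$ gives

$$\tilde X=X+N+\int_0^\cdot b(t,\tilde X)\,dt .$$

By (4), $|b(t,\tilde X)|\le L(t,\theta)\exp(\Lambda)\|N\|_t$. By Doob's inequality,

$$E\|N\|_t^2\le4p\int_0^ts(u)^2\,du\le\frac{2p}{\beta}\,s(t)^2 .$$

Apply Lemma 2 to the deterministic mechanism $(X,b)$. The divergence of the law of $\tilde X$ from that of $X+N$ is at most

$$\frac{\exp(2\Lambda)}2\int_0^1L^2\,\frac{E\|N\|_t^2}{s(t)^2}\,dt\le\frac{p\exp(2\Lambda)}{\beta}\int_0^1L^2\,dt .$$

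Pinsker's inequality and integration over $\omega$ give the bound $\delta(\beta)$. It tends to $0$ by dominated convergence. □

**Proof of Theorem 1:** We prove (i) for $\tilde X$, transfer it approximately to $X+N$, and then remove $N$.

*Step 1: noise inside the loop.* Let $Y=\varepsilon+N$. Under $\mathbb P$, the pairs $(\omega_b,Y_{A_b})$ are independent. So the conditional law of $\omega$ given $Y=y$ is a product $\prod_b\nu_b(d\omega_b\mid y)$.

The density in Lemma 2 splits as $\mathcal E=\prod_b\mathcal E_b$, where $\mathcal E_b$ collects the coordinates in $A_b$. Its integrand is $f_{A_b}(t,Y,\theta_b)/s(t)$, and its integrator is

$$W_{A_b}=\int_0^\cdot s^{-1}\,d(Y_{A_b}-\varepsilon_{A_b}).$$

Both are adapted to the filtration generated by $\omega_b$ and $Y$, in which $W_{A_b}$ is still a Brownian motion. The Itô integral can be computed in this smaller filtration. Hence $\mathcal E_b=\ell_b(\omega_b,Y)$ almost surely, for some positive Borel function $\ell_b$.

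By Lemma 2 and Bayes' formula, the conditional law of $\omega$ given $\tilde X=y$ is proportional to

$$\prod_b\ell_b(\omega_b,y)\,\nu_b(d\omega_b\mid y).$$

This is a product measure, so the noises are conditionally independent given $\tilde X$.

*Step 2: noise outside the loop.* For $b=1,\dots,q$, let $\chi_b$ be the indicator of an event determined by $\omega_b$, and let $\chi_0=\prod_{b\ge1}\chi_b$. Put $Z=X+N$. For $b=0,\dots,q$, choose $[0,1]$-valued Borel versions

$$u_b(z)=E(\chi_b\mid Z=z),\qquad \tilde u_b(z)=E(\chi_b\mid\tilde X=z).$$

By Step 1, we may take $\tilde u_0=\prod_{b\ge1}\tilde u_b$ everywhere.

Let $\psi_b=\operatorname{sign}(u_b-\tilde u_b)$. The function $(\omega,z)\mapsto\psi_b(z)\{\chi_b-\tilde u_b(z)\}$ is bounded by $1$ in absolute value, and has mean zero under the law of $(\omega,\tilde X)$. By Proposition 1,

$$E|u_b(Z)-\tilde u_b(Z)|=E\big[\psi_b(Z)\{\chi_b-\tilde u_b(Z)\}\big]\le2\delta(\beta).$$

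For numbers in $[0,1]$, the difference of two products is at most the sum of the differences of their factors. Therefore, for all $\sigma,\beta>0$,

$$E\Big|E(\chi_0\mid Z)-\prod_{b\ge1}E(\chi_b\mid Z)\Big|\le2(q+1)\,\delta(\beta). \tag{5}$$

*Step 3: removing the noise.* Fix $\beta$ and let $\sigma\to0$, so that $Z\to X$ almost surely. Write $E(\chi_b\mid X)=v(X)$. Since $N$ is independent of $\omega$, we have $E(\chi_b\mid Z)=E\{v(X)\mid Z\}$. This is the best $L^2$ approximation of $v(X)$ by a function of $Z$. Thus, for any bounded continuous $v'$,

$$\|E(\chi_b\mid Z)-v(X)\|_{L^2}\le\|v'(Z)-v(X)\|_{L^2}\longrightarrow\|v'(X)-v(X)\|_{L^2}.$$

Bounded continuous functions are dense in $L^2$ of the law of $X$. Hence $E(\chi_b\mid Z)\to E(\chi_b\mid X)$ in $L^2$, and (5) holds with $X$ in place of $Z$. Letting $\beta\to\infty$ proves (i).

*Step 4: factorization.* Suppose block $b$ has $n_b$ candidates. Give it the mechanism that draws a uniform index $J_b$ as part of its noise and then runs candidate $J_b$. This mechanism satisfies Assumption 1. Let $\mu$ be the law of the resulting solution, and let

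$$k_{b,a}(x)=n_b\,\mathbb P(J_b=a\mid X=x).$$

By (i), for every Borel set $H$,

$$P_{a_1,\dots,a_q}(H)=\Big(\prod_bn_b\Big)\,\mathbb P(J_1=a_1,\dots,J_q=a_q,\ X\in H)=\int_H\prod_bk_{b,a_b}\,d\mu .$$

This proves (ii). □

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3:** Apply Theorem 1(ii) to the lists $\{M,M'\}$ and $\{\Gamma,\Gamma',\Pi\}$. Denote the factors by $k,k'$ and $\gamma,\gamma',\pi$. The functions

$$a=\sqrt{k\gamma},\qquad b=\sqrt{k'\gamma'},\qquad c=\sqrt{k'\gamma},\qquad d=\sqrt{k\gamma'}$$

have unit norm in $L^2(\mu)$, and $ab=cd$. Hence $\|c-d\|_{L^2}=\|a-b\|_{L^2}=h(P,P')$. At each point, $\sqrt{ab}$ lies between $a$ and $b$, and also between $c$ and $d$. So $|a-c|\le|a-b|+|c-d|$, which proves (i).

For (ii), we have $k\pi=wk\gamma$ almost everywhere, so $\pi=w\gamma$ where $k>0$. Therefore

$$d_{\rm TV}(Q,Q')=\int\pi\,(k-k')_+\,d\mu=\int w\,(a^2-c^2)_+\,d\mu\le2\int wa\,|a-c|\,d\mu .$$

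If $P=P'$, then $a=c$ almost everywhere by (i), and the integral vanishes. If $w\in L^2(P)$, the stated bound follows from the Cauchy–Schwarz inequality and (i). □

**Proof of Theorem 4:** (i) Let $\Gamma$ have noise $(\varepsilon,\theta)$ and drift $g_\theta$. Take an event of positive probability determined by this noise, and let $\Gamma_1$ be $\Gamma$ conditioned on it. Then $P(M,\Gamma_1)$ is absolutely continuous with respect to $P$. By Theorem 3(ii), it equals $P(M',\Gamma_1)$.

This holds for all such events, and laws on $C^V$ are determined by countably many test functions. Hence

$$P\{M,(e,g_\theta)\}=P\{M',(e,g_\theta)\} \tag{6}$$

for almost every value $(e,\theta)$ of the noise. By Assumption 2, there is a $\theta$ for which (6) holds on a dense set of $e$. Both sides are weakly continuous in $e$ by (4), so (6) holds for all $e$. Lemma 3 now gives (i).

(ii) For any $S$, merge the vertices into the blocks $S$ and $V\setminus S$ and apply (i). This proves the first assertion. In particular, all models with law $P$ have the same kernels $K_{\{i\}}$. If such a model respects $G$, then $K_{\{i\}}$ depends only on the parents of $i$ in $G$, so $G\supseteq G^0$.

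For the converse, modify each drift $f_i$ of the given model by substituting $0$ for $x_j$ whenever $j\ne i$ is not a parent of $i$ in $G^0$. This preserves Assumption 1 with the same $L$. It also preserves $K_{\{i\}}$, which depends on none of these coordinates. By Lemma 3 with $A=\{i\}$ and $g=0$, this modification leaves the law of the solution unchanged, whatever the other mechanisms are. Modifying the vertices one at a time gives a model that has law $P$ and respects $G^0$, and hence every larger graph. □

### A.4 Proofs of the remaining results

**Proof of Theorem 2:** We first prove a claim. Let $V=A\cup B\cup S$ and $V=V_1\cup V_2$ be partitions with $A\subseteq V_1$ and $B\subseteq V_2$. Suppose the drifts in $V_1$ do not depend on $x_B$, and those in $V_2$ do not depend on $x_A$. Then

$$(\omega_{V_1},X_A)\perp\!\!\!\perp(\omega_{V_2},X_B)\mid X_S . \tag{7}$$

For $z\in C^S$, let $\Phi_1(z,\omega_{V_1})$ solve the equations of $A$ with $x_S=z$. By Gronwall's inequality,

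$$\|\Phi_1(z,\omega_{V_1})-\Phi_1(z',\omega_{V_1})\|_t\le\Lambda\exp(\Lambda)\|z-z'\|_t,$$

where $\Lambda$ is the integral of the bound for the drift of $A$. Substituting $\Phi_1$ into the drifts of $S\cap V_1$ thus gives a mechanism on the vertex set $S$ that satisfies Assumption 1, with all of $\omega_{V_1}$ as its $\theta$. Define $\Phi_2$ and a mechanism for $S\cap V_2$ in the same way.

By uniqueness, $X_A=\Phi_1(X_S,\omega_{V_1})$ and $X_B=\Phi_2(X_S,\omega_{V_2})$, and $X_S$ solves this two-block system. Theorem 1 gives $\omega_{V_1}\perp\!\!\!\perp\omega_{V_2}\mid X_S$. If a block is empty, the same statement is immediate, because $X_S$ is then a function of only one of the two noises. This proves (7).

(i) The ancestors of $A\cup B\cup S$ satisfy a closed set of equations, so we may assume that they make up $V$. We use the moralization criterion (Lauritzen et al., 1990; Spirtes, 1995, for cyclic graphs). It states that, in this situation, $S$ d-separates $A$ and $B$ if and only if it separates them in the undirected graph that joins every two members of each $\mathrm{fa}(i)$.

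Enlarge $A$ to all vertices connected to it in that graph after deleting $S$, and enlarge $B$ to $V\setminus(A\cup S)$. Then no $\mathrm{fa}(i)$ meets both $A$ and $B$. Apply (7) with $V_1=\{i:\mathrm{fa}(i)\cap A\ne\emptyset\}$.

(ii) Apply (7) with $V_1=\{i\}$, $A=\emptyset$ and $S=\mathrm{fa}(i)$. For the statement about $k_{i,a}$, apply this to the model in Step 4 of the proof of Theorem 1. □

**Proof of Theorem 5:** We first show by induction that $K_{U_k}=K'_{U_k}$ along any chain in the definition of reachability. For $U_0=V$, this is the equality of the observational laws.

Suppose it holds for $U_k$. Fix $x_{V\setminus U_k}$ and substitute it into the drifts. This gives two sets of equations on $U_k$ whose solutions have the same law. There are two cases.

If $U_{k+1}$ is ancestral, its equations do not involve $U_k\setminus U_{k+1}$. So $K_{U_{k+1}}$ is the corresponding marginal of $K_{U_k}$ in both models.

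If $U_{k+1}$ is a district, then $U_{k+1}$ and $U_k\setminus U_{k+1}$ have independent noises in both models. In the first model, the latter block satisfies Assumption 2. Theorem 4(i), applied on the vertex set $U_k$ to do-interventions, gives $K_{U_{k+1}}=K'_{U_{k+1}}$.

Now fix $x_{V\setminus U}$. In each model, the equations on $U$ form a system whose blocks are the districts of $G[U]$. For each such district $D$ we have shown $K_D=K'_D$. By Lemma 3 with $g=0$, we can replace the mechanisms of the first model by those of the second, one district at a time, without changing the law. So $K_U=K'_U$. Since $U$ is ancestral in $G[V\setminus S]$, the law of $X_B$ under $\mathrm{do}(X_S=x_S)$ is a marginal of $K_U$. □

**Proof of Theorem 6:** We first prove a compactness claim. Suppose the laws of a sequence of models in $\mathcal M(G)$ converge weakly to $P$. Then there is a model in $\mathcal M(G)$ with law $P$, and a subsequence along which every do-interventional law converges to that of this model.

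Let $\mathcal K_i$ be the set of functions $F:[0,1]\times C^V\to\mathbb R$ that depend on $x$ only through $x_{\mathrm{fa}(i)}$, vanish at $t=0$, and satisfy, for $u\le t$,

$$|F(t,0)-F(u,0)|\le L_0(t-u),$$

$$|F(t,x)-F(u,x)-F(t,y)+F(u,y)|\le L_0(t-u)\|x-y\|_t .$$

This family is equicontinuous, pointwise bounded and closed under pointwise limits, and its domain is separable. It is therefore compact and metrizable under pointwise convergence.

Each integrated drift $\int_0^tf_i(u,x,\theta_i)\,du$ lies in $\mathcal K_i$. Conversely, the function

$$f(t,x,F)=\limsup_{k\to\infty}k\big\{F(t,x)-F((t-1/k)_+,x)\big\}$$

is Borel, satisfies Assumption 1 with $L\equiv L_0$, and integrates to $F$. So the models in $\mathcal M(G)$ can be represented as the product measures on $\prod_i(C[0,1]\times\mathcal K_i)$.

The solution is a continuous function on this space. To see this, let $(e_n,F_n)\to(e,F)$, and let $x$ be the solution for $(e,F)$. Then $x$ solves the $n$th equation up to the residual $e-e_n+F(\cdot,x)-F_n(\cdot,x)$. This tends to $0$ uniformly, and Lemma 1 applies. The same argument works under any do-intervention.

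Moreover, $\varepsilon_i=X_i-F_i(\cdot,X)$ is a continuous function of $(X,F_i)$. Since the laws of $X$ are tight and $\mathcal K_i$ is compact, the laws of $(\varepsilon_i,F_i)$ are tight. Prokhorov's theorem gives a subsequence along which they converge for every $i$. Their products then converge too, and the continuous mapping theorem proves the claim.

Now let $P$ be the true law. We have $E\rho(P_n,P)\le n^{-1/2}$, and changing one observation changes $\rho(P_n,P)$ by at most $2/n$. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely $\rho(P_n,P)\le n^{-1/4}$ for all large $n$. We work on this event.

The proof of Theorem 4(ii) gives a model in $\mathcal M(G^0)$ with law $P$. So $G^0$ is eventually feasible. If a graph $G$ is feasible infinitely often, the claim gives a model in $\mathcal M(G)$ with law $P$, and Theorem 4(ii) gives $G\supseteq G^0$. As there are finitely many graphs, $\hat G_n=G^0$ eventually. This proves (i).

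The laws of $\hat M_n$ converge to $P$. By the claim, every subsequence has a further subsequence whose do-interventional laws converge to those of a model with law $P$. By Theorem 4(ii), these are the true ones. This proves (ii). □
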